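\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\fbox{}}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\title{The Optimal Stopping Distance of Protograph Ensembles in the High Rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Dense parity check matrices with exponentially many redundant rows have a larger guaranteed stopping distance than regular LDPC matrices. This paper determines how much of that advantage survives at high rate when the competitor is a random lift of an arbitrary protograph without punctured nodes. Let the design rate be $1-\rho$, and let first the lifting degree tend to infinity and then $\rho$ tend to zero. The largest relative stopping distance of a typical lift is shown to be $(\kappa+o(1))\rho/\ln(1/\rho)$, where $\kappa=\ln(e/(e-1))=0.4586\ldots$. Regular protographs attain this value, and no irregular or spatially coupled protograph improves the coefficient. The dense redundant matrices have coefficient $\ln 2$, which is $1.511\ldots$ times larger. The upper bound is proved for the actual stopping distance, by a second moment argument. It is also shown that a specially designed sparse matrix, with one redundant row for each pair of rows, reaches the coefficient $0.468$.

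\subsection*{Keywords}
LDPC codes, Stopping distance, Protograph, Redundant extension, Second moment method

\section{Introduction}
Belief propagation on the binary erasure channel fails exactly when the erased positions contain a non-empty {\em stopping set} (SS) \cite{Di}. The size of the smallest such set, the stopping distance, depends on the parity check matrix and not only on the code. Schwartz and Vardy \cite{SV} showed that enough linearly dependent rows raise it to the minimum distance.

Wadayama \cite{Wad} studied a simple way to choose such rows. The matrix is cut into blocks of $L$ rows, and all non-zero sums within each block are taken. For dense random matrices of rate $1/2$ and a single block, he obtained a relative stopping distance of at least $0.083$. The best figure for regular LDPC ensembles, computed from the formula of Orlitsky et al.\ \cite{OVZ}, is $0.065$. He singled out high rates as the most promising range for redundant matrices.

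This comparison leaves two matters unsettled. First, the competitors are regular, although irregular and spatially coupled designs \cite{Thorpe,MLC} have much better erasure thresholds. Second, both figures come from average SS weight distributions, so both are lower bounds. A large average may be caused by rare matrices. To prove that LDPC ensembles are inferior, one has to find small stopping sets in their typical members.

The closest earlier work in that direction is by Rathi \cite{Rathi}, who applied the second moment method to the SS weight distribution of regular ensembles. For wider classes of ensembles, average distributions have been computed; see, for example, \cite{FPCF}. The upper bounds that we know to be valid for all protographs are bounds on the minimum distance, and these cannot distinguish a matrix from its redundant extensions.

We settle both matters for protograph ensembles in the high rate limit. For design rate $1-\rho$ with $\rho$ small, the relative distances in question have the order $\rho/\ln(1/\rho)$. Table \ref{tab} lists their coefficients, where
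\[
\kappa\defeq\ln\frac{e}{e-1}=0.4586\ldots .
\]
The main result is the first line. It is uniform over all protographs, whatever their size and degrees, and the second line shows that it is tight. The third line shows that the extension of \cite{Wad} can overtake all these ensembles already with $L=2$.

\begin{table}[htbp]
\caption{Coefficient of $\rho/\ln(1/\rho)$ in the typical relative stopping distance as $\rho\to0$.}
\label{tab}
\begin{center}
\begin{tabular}{llll}
\hline\hline
Matrices & Number of rows & Coefficient & Source\\
\hline
Random lifts of any protograph & $\le\rho n$ & $\le\kappa$ & Theorem \ref{main}\\
Random lifts of a suitable regular protograph & $\le\rho n$ & $\ge\kappa$ & Theorem \ref{lower}(a)\\
Sparse matrices, extension degree 2 & $\le 3\rho n/2$ & $\ge0.468$ & Theorem \ref{lower}(b)\\
Dense random matrices, full extension & $2^{\rho n}-1$ & $\ge\ln2=0.693\ldots$ & \cite{Wad}\\
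Any matrix of rank at most $\rho n$ & arbitrary & $\le2\ln2$ & Hamming bound\\
\hline
\end{tabular}
\end{center}
\end{table}

The upper bound has two main steps. We construct weights on the local patterns of a check node, whose variance is at most about $1/(e-1)$ for every large degree and every erasure density. We then select variable nodes among which the total cost of these weights is spread evenly. The use of balanced weights in a second moment argument follows Achlioptas and Peres \cite{AP}. High probability is obtained by the small subgraph conditioning method \cite{RW,Janson}, which was developed for random lifts in \cite{GJR}.

The upper bound concerns typical lifts of a fixed protograph without punctured nodes, at rates sufficiently close to one. It does not cover exceptional lifts or arbitrary matrices.

\section{Protograph ensembles}
This section fixes the notation and recalls the figures used for comparison. Logarithms are natural, and $h(x)\defeq-x\ln x-(1-x)\ln(1-x)$. We write $\Lambda\defeq\ln(1/\rho)$.

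\subsection{Stopping distance and redundant extension}
\begin{definition}[Stopping distance]
A set $S$ of variable nodes of a Tanner graph is a stopping set if no check node is joined to $S$ by exactly one edge. The stopping distance $\Delta$ is the least size of a non-empty stopping set. For a matrix $H$, we write $\Delta(H)$.
\hfill\qed
\end{definition}

\begin{definition}[Redundant extension \cite{Wad}]
Let $H$ be a binary $m\times n$ matrix and let $L$ divide $m$. The matrix $H^{(L)}$ is obtained by replacing each of the $m/L$ blocks of $L$ consecutive rows with its $2^L-1$ non-trivial sums over $F_2$.
\hfill\qed
\end{definition}

Let $H$ be uniformly random with $m=\rho n$ rows. By \cite[Theorem 2]{Wad}, the average number of stopping sets of size $w\ge1$ of $H^{(m)}$ is at most $\binom nw2^w/(2^m-1)$. Its typical relative stopping distance is therefore at least the smallest root $\delta$ of $h(\delta)=(\rho-\delta)\ln2$. As $\rho\to0$, this root is $(\ln2+o(1))\rho/\Lambda$, and so is the Gilbert--Varshamov distance. In the other direction, the support of a codeword is a stopping set. The Hamming bound thus gives the last line of Table \ref{tab}.

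\subsection{Random lifts}
\begin{definition}[Protograph ensemble \cite{Thorpe}]
A protograph $B$ is a finite bipartite multigraph with $n_0$ variable nodes and $m_0$ check nodes. Its design rate is $1-m_0/n_0$. An edge $i$ joins a variable node $v(i)$ to a check node $a(i)$. The {\em random $N$-lift} has $N$ copies of each node. For each edge $i$, the copies of $v(i)$ are matched to those of $a(i)$ by an independent uniform permutation $\pi_i$. The block length is $n=n_0N$.
\hfill\qed
\end{definition}

The sets of edges at $v$ and at $a$ are denoted by $\partial v$ and $\partial a$, and $d_a\defeq|\partial a|$. An event holds {\em with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$ with all other parameters fixed. If $B$ has parallel edges, so may its lift. Corollary \ref{girth} shows that excluding such lifts does not affect the upper bound.

\section{Existence of stopping sets in a random lift}
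In this section, we derive a condition under which a typical lift has a stopping set of a prescribed density. No assumption on the rate is made.

\subsection{Balanced weights}
We need to change the binomial distribution so that the value one disappears and the mean is preserved. The next lemma does so with a density of small variance.

\begin{lemma}\label{weights}
Let $d\ge4$, $0<x\le1/2$ and $\lambda=dx$, and let $Y$ be binomial with parameters $d,x$. There is a function $f$ on $\{0,\ldots,d\}$, depending continuously on $x$, such that
\[
f(1)=0,\qquad f(j)\ge1\ \ (j\ne1),\qquad E[f(Y)]=1,\qquad E[Yf(Y)]=\lambda,
\]
and whose variance $t(d,x)\defeq E[(f(Y)-1)^2]$ satisfies
\begin{equation}\label{tbound}
t(d,x)\le\min\left\{\frac1{e-1-2e/d},\ \frac9\lambda\right\}.
\end{equation}
(Proof) Let $p_j=\Pr[Y=j]$ and $\sigma^2=\lambda(1-x)$.

We first consider $\lambda\le1$. Put
\[
g(j)=\frac{I[j=1]}{p_1}-1-\frac{(1-\lambda)(j-\lambda)}{\sigma^2},
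\]
where $I[\cdot]$ is the indicator. Then $g(Y)$ is orthogonal to $1$ and to $Y$, and hence $E[g(Y)^2]=g(1)$. We have
\begin{equation}\label{gone}
\sigma^2g(1)=(1-x)^{2-d}-\sigma^2-(1-\lambda)^2\ge e^\lambda-2ex-\lambda-(1-\lambda)^2,
\end{equation}
because $(1-x)^{2-d}\ge e^{\lambda-2x}$. The function $(e^{-u}-1+u)/u^2=\int_0^1(1-y)e^{-uy}dy$ decreases in $u$ and equals $1/e$ at $u=1$. With $u=1-\lambda$, this gives $e^\lambda-(1-\lambda)^2\ge e\lambda$. Thus $g(1)\ge e-1-2e/d>0$.

Take $f=1-g/g(1)$. For $j\ne1$ we have $g(j)\le g(0)\le0$, so $f(j)\ge1$. The variance is $t=1/g(1)$. This proves the first bound in (\ref{tbound}), and the second follows from $t<3$.

We next consider $\lambda\ge1$. Let $q$ be the binomial distribution with parameters $d,1/d$, conditioned on values other than one. Its mean is one. Set
\[
f(1)=0,\qquad f(j)=1+p_1q_j/p_j\quad(j\ne1).
\]
The two expectations are then as required. Define
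\[
\frac1\tau=\Big(1-\frac1d\Big)^{1-d}-1,\qquad \omega=\frac{(d-1)x}{1-x},\qquad M_\pm=\sum_{j\ne1}q_j\omega^{\pm(j-1)}.
\]
Here $\omega\ge1$ and $1/\tau\ge e^{1-1/d}-1\ge e-1-e/d>1$. Since $p_j/p_1=q_j\omega^{j-1}/\tau$ for $j\ne1$, we get $1/p_1=1+M_+/\tau$ and
\[
t=p_1(1+\tau M_-)=\tau\,\frac{1+\tau M_-}{\tau+M_+}.
\]
Every integer $j\ge0$ satisfies $\sinh((j-1)\ln\omega)\ge(j-1)\sinh(\ln\omega)$. Averaging over $q$ yields $M_-\le M_+$, and Jensen's inequality yields $M_+\ge1$. Hence $1+\tau M_-\le\tau+M_+$, and
\begin{equation}\label{tlarge}
t\le\tau\le\frac1{e-1-e/d}.
\end{equation}
Moreover, $p_1\le2\lambda e^{-\lambda}$ and $M_-\le\omega\le2\lambda$, so $t\le6\lambda^2e^{-\lambda}\le9/\lambda$.

At $\lambda=1$, both constructions give $f(j)=I[j\ne1]/(1-p_1)$. This proves the continuity.
\hfill\qed
\end{lemma}

\subsection{Weighted number of stopping sets}
Fix $0<x<1/2$ and a protograph whose check degrees are at least $8$. Let $f_a$ be the function of Lemma \ref{weights} for the degree $d_a$, and let $t_a=t(d_a,x)$. By (\ref{tbound}), $t_a\le1$.

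For $-x/(1-x)\le\theta\le1$, let $J_x(\theta)$ be the mutual information between two Bernoulli($x$) variables with correlation coefficient $\theta$. The ratio $J_x(\theta)/\theta^2$ extends to a positive continuous function of $(x,\theta)$, with value $1/2$ at $\theta=0$. Our condition is that, for some $\eta>0$,
\begin{equation}\label{cond}
\sum_{i\in\partial v}\frac{\ln(1+t_{a(i)}\theta^2)}{d_{a(i)}}\le(1-\eta)J_x(\theta)\qquad\mbox{for all $v$ and all $\theta$.}
\end{equation}

Let $s=\lfloor xN\rfloor$. After division by $\theta^2$, continuity shows that (\ref{cond}) also holds at the density $s/N$ for large $N$, with a smaller $\eta$. In formulas for finite $N$ we therefore read $x$ as $s/N$.

Consider a set $S$ that contains exactly $s$ copies of every variable node. At the check node $a$, it defines a binary table $X^a$ with $N$ rows and with columns indexed by $\partial a$. The entry $(j,i)$ is one if the edge of type $i$ at the $j$-th copy of $a$ leads to $S$. Define
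\begin{equation}
F_a(S)\defeq\prod_{j=1}^Nf_a(|X^a_j|),\qquad Z\defeq\sum_S\prod_aF_a(S),
\end{equation}
where $|X^a_j|$ is the weight of row $j$. Only stopping sets contribute to $Z$.

Let $b_a$ be the distribution on $\{0,1\}^{\partial a}$ with density $f_a(|X|)$ relative to independent Bernoulli($x$) coordinates. By symmetry and Lemma \ref{weights}, its coordinates still have mean $x$. Let $\beta_a$ be the correlation coefficient of two distinct coordinates.

The fluctuations of $Z$ come from short cycles. Consider closed walks of length $2\ell$ in $B$ that start at a variable node and in which cyclically consecutive edges are distinct. Two walks belong to the same {\em class} if they differ only in starting point and direction. For a class $C$, let $X_C$ be the number of cycles of the lift that project onto $C$. Put $\nu_C=|C|/(2\ell)$, and let $\gamma_C$ be the product of $\beta_a$ over the $\ell$ visits to check nodes. The following two lemmas are proved in the Appendix.

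\begin{lemma}\label{second}
Under (\ref{cond}), we have $|\gamma_C|<1$ for every $C$, and
\[
\lim_{N\to\infty}\frac{E[Z^2]}{E[Z]^2}=\exp\Big(\sum_C\nu_C\gamma_C^2\Big)<\infty.
\]
\hfill\qed
\end{lemma}

\begin{lemma}\label{cycles}
For every protograph, the joint factorial moments of the $X_C$ converge to those of independent Poisson variables with means $\nu_C$. In the setting above, if the distribution of the lift is reweighted by $Z/E[Z]$, the same holds with means $\nu_C(1+\gamma_C)$.
\hfill\qed
\end{lemma}

\begin{theorem}[Existence of stopping sets]\label{exist}
Let $0<x<1/2$, and let $B$ have check degrees at least $8$ and satisfy (\ref{cond}). Then w.h.p.\ the random $N$-lift of $B$ has a stopping set that contains exactly $\lfloor xN\rfloor$ copies of every variable node.\\
(Proof) We use Janson's theorem \cite[Theorem 1]{Janson}, which gives the following. Let $Z\ge0$ have positive mean, and let $X_C$ be countably many non-negative integer variables. Suppose that
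\begin{itemize}
\item the $X_C$ converge jointly to independent Poisson variables with means $\nu_C$;
\item under reweighting by $Z/E[Z]$, their joint factorial moments converge to those of independent Poisson variables with means $\nu_C(1+\gamma_C)$, where $\gamma_C>-1$;
\item $E[Z^2]/E[Z]^2\to\exp(\sum_C\nu_C\gamma_C^2)<\infty$.
\end{itemize}
Then $\Pr[Z>0]\to1$. Lemmas \ref{second} and \ref{cycles} supply these hypotheses.
\hfill\qed
\end{theorem}

The weights also extend the numerical comparison of \cite{Wad} to all protographs. The next example concerns only the average SS weight distribution.

\begin{example}
Let $m_0\le n_0/2$ and $x=0.08$. Repeatedly delete check nodes of degree at most one, together with their neighbors. This leaves a non-empty protograph that still satisfies $m_0\le n_0/2$. Fix a set $S$ as above in its lift.

For $d_a\in\{2,3\}$, all columns of $X^a$ coincide with probability at least $\binom Ns^{-2}$. For $d_a\ge4$ we have $t_a<0.7$. This follows from (\ref{tlarge}) for $d_a\ge13$. For $4\le d_a\le12$, the equality in (\ref{gone}) gives values of $g(1)$ between $1.44$ and $1.61$. The table $X^a$ is an i.i.d.\ table conditioned on its column sums, so $E[F_a^2]\le N^{O(1)}1.7^N$. Also $E[F_a]$ tends to a positive limit, as shown in the Appendix. Since $\ln1.7<2h(0.08)=0.557\ldots$, the Cauchy--Schwarz inequality gives $\Pr[F_a>0]\ge\binom Ns^{-2}$ for large $N$.

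The average number of stopping sets of this form is thus at least $\binom Ns^{n_0-2m_0}\ge1$. Hence the critical exponent, in the sense of \cite{Wad}, of every protograph ensemble of design rate $1/2$ is at most $0.08$. This is below the value $0.083$ obtained there for redundant matrices.
\hfill\qed
\end{example}

\section{Asymptotic stopping distance at high rate}
In this section $\rho$ tends to zero. All estimates in $\rho$ are uniform over protographs.

\subsection{Upper bound for arbitrary protographs}
We begin by estimating the right side of (\ref{cond}).

\begin{lemma}\label{info}
As $x\to0$, uniformly in $\theta$,
\[
J_x(\theta)\ge(1-o(1))\,x\ln(1/x)\min\{|\theta|,2\theta^2\}.
\]
(Proof) Let $A=\ln(1/x)$. Given that the first variable is one, the second is one with probability $p=x+(1-x)\theta$. With $D$ the binary divergence,
\[
\frac{J_x(\theta)}x\ge D(p\|x)\ge p\ln\frac px-p+x\ge\frac{(p-x)^2}{2\max\{p,x\}}.
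\]
If $\theta\ge1/(8A)$, then $p\ge\theta$, and the third expression is at least $\theta(A-\ln(8A)-1)$ for small $x$. Otherwise $\max\{p,x\}\le x+1/(8A)$, and the last expression is at least $(4-o(1))A\theta^2$.
\hfill\qed
\end{lemma}

Condition (\ref{cond}) can now be read as follows. Each check node divides a cost of at most about $\kappa$ equally among its edges, and each variable node can afford $x\ln(1/x)$. In an irregular protograph, some variable nodes may be overloaded, and discarding them raises the load on the others. The proof below controls this effect with a potential function.

\begin{theorem}[Upper bound]\label{main}
For every $\epsilon>0$ there is $\rho_0>0$ with the following property. Let $0<\rho\le\rho_0$, and let $B$ be any protograph with $m_0\le\rho n_0$. Then w.h.p.\ the random lift of $B$ satisfies
\begin{equation}\label{upper}
\Delta\le(\kappa+\epsilon)\frac{\rho\,n}{\ln(1/\rho)}.
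\end{equation}
(Proof) It suffices to prove the bound with $3\epsilon$ in place of $\epsilon$, for $\epsilon<0.1$. We may assume $m_0\ge1$, so that $n_0\ge1/\rho$. Put
\[
M=\rho n_0,\qquad c=\kappa+\epsilon,\qquad k=(\kappa+3\epsilon)M/\Lambda,
\]
and define
\[
\psi(\lambda)=\min\Big\{2\Lambda,\frac c\lambda,\frac9{\lambda^2}\Big\},\qquad \Psi(\lambda)=\int_0^\lambda\psi(y)\,dy,
\]
with $\psi(0)=2\Lambda$. The function $\Psi$ is non-negative and concave, and $\Psi(\infty)=O(\ln\Lambda)$.

For a non-empty set $V$ of variable nodes of $B$, let $d_a(V)$ be the number of edges between $a$ and $V$. Choose $V$ to minimize
\[
\Phi(V)=\sum_a\Psi\Big(\frac{k\,d_a(V)}{|V|}\Big)+\epsilon M\ln\frac{n_0}{|V|}.
\]
For this $V$, write $x=k/|V|$, $d_a=d_a(V)$ and $\lambda_a=xd_a$.

We first show that $V$ is large. Comparison with the set of all variable nodes gives $\Phi(V)\le M\Psi(\infty)$. Hence $n_0/|V|\le\Lambda^{O(1/\epsilon)}$. For small $\rho$, it follows that $|V|\ge2$ and
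\begin{equation}\label{xsize}
\ln(1/x)=(1+o(1))\Lambda.
\end{equation}

We next bound the load on a node $v\in V$. Let $B_{av}$ be the number of edges between $a$ and $v$. Removing $v$ changes $\lambda_a$ by $(\lambda_a-kB_{av})/(|V|-1)$. Minimality of $V$ and concavity of $\Psi$ imply
\[
0\le\Phi(V\setminus\{v\})-\Phi(V)\le\frac1{|V|-1}\Big(\sum_a\psi(\lambda_a)(\lambda_a-kB_{av})+\epsilon M\Big).
\]
Since $\lambda\psi(\lambda)\le c$ and $m_0\le M$, we obtain
\begin{equation}\label{load}
\sum_{i\in\partial v}\psi(\lambda_{a(i)})\le\frac{(\kappa+2\epsilon)M}k=\frac{\kappa+2\epsilon}{\kappa+3\epsilon}\,\Lambda.
\end{equation}

Let $B'$ consist of $V$ and the check nodes adjacent to it. By (\ref{load}), each of these check nodes has $\psi(\lambda_a)<\Lambda$. This forces $\lambda_a\ge c/\Lambda$ and $\lambda_a\psi(\lambda_a)=\min\{c,9/\lambda_a\}$. In particular $d_a\ge c/(x\Lambda)$, which tends to infinity by (\ref{xsize}). Since $\ln(1+1/(e-1))=\kappa$, Lemma \ref{weights} gives, for small $\rho$,
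\[
t_a\le1,\qquad \ln(1+t_a)\le\min\{c,9/\lambda_a\}=d_a\,x\,\psi(\lambda_a).
\]

For $0\le t\le1$, the function $\ln(1+t\theta^2)$ is convex on $[-1,1]$, and $t\le2\ln(1+t)$. Therefore $\ln(1+t\theta^2)\le\min\{|\theta|,2\theta^2\}\ln(1+t)$. By (\ref{load}), the left side of (\ref{cond}) for $B'$ is at most
\[
\frac{\kappa+2\epsilon}{\kappa+3\epsilon}\,x\Lambda\min\{|\theta|,2\theta^2\}.
\]
Lemma \ref{info} and (\ref{xsize}) now show that $B'$ satisfies (\ref{cond}) for all sufficiently small $\rho$.

By Theorem \ref{exist}, w.h.p.\ the lift of $B'$ has a non-empty stopping set of size $|V|\lfloor xN\rfloor\le kN=(\kappa+3\epsilon)\rho n/\Lambda$. No other check node is adjacent to this set, so it is a stopping set of the lift of $B$.
\hfill\qed
\end{theorem}

In the numerical example of \cite{Wad}, extension hardly improved a sparse ensemble. The next corollary gives a corresponding statement for lifts without short cycles. The observation that a sum of checks helps only through a cycle is familiar from the study of pseudo-codewords \cite{VK}. Limits of bounded weight redundant checks for random regular codes are studied by Zhu \cite{Zhu}.

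\begin{corollary}\label{girth}
In the setting of Theorem \ref{main}, fix $L\ge1$ and condition the lift on having girth greater than $2L$. Then (\ref{upper}) holds w.h.p.\ even after all sums of at most $L$ rows are appended to its matrix $H$. In particular, it holds for $H^{(L)}$ under every ordering of the rows.\\
(Proof) By Lemma \ref{cycles}, the probability of the girth condition has a positive limit. Hence the stopping set $S$ of Theorem \ref{main} still exists w.h.p.

Suppose that a sum of at most $L$ rows has weight one on $S$. Consider the graph formed by the edges between these check nodes and $S$. Its check nodes have degree at least two, and all its variable nodes but one have even degree. It has at most one leaf, so it contains a cycle. This cycle has length at most $2L$, a contradiction.
\hfill\qed
\end{corollary}

\subsection{Lower bounds: $L=1$ and $L=2$}
The lower bounds are first moment computations, of the kind used for selective families \cite{KG} and for LDPC and generalized LDPC ensembles \cite{OVZ,FPCF}. One lemma serves for both.

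\begin{lemma}\label{first}
Let $G(y)=1+\sum_{j\ge2}G_jy^j$ have non-negative coefficients, let $\mu>0$ satisfy $G(\mu)\le1+\mu$, and put $T=\mu-\ln G(\mu)$. Consider a random matrix with $dN$ columns that consists of $r$ independent layers of rows. Suppose that each set of $w=u\mu N$ columns, $0<u\le1$, is a stopping set of a given layer with probability at most
\begin{equation}\label{layer}
C_w\,u^{w/2}e^{-w}G(\mu\sqrt u)^N,\qquad C_w\le\min\{e^w,N^{O(1)}\}.
\end{equation}
If $r\ge8$ and $rT/\mu\ge\ln(d/\mu)+2$, then $\Delta>\mu N$ w.h.p.\\
(Proof) Let $g=G(\mu)-1$, so that $G(\mu\sqrt u)\le1+gu$. The function $\varphi(u)=\ln(1+gu)/u$ satisfies
\[
-u\varphi'(u)=g\Big(\frac{\ln(1+gu)}{gu}-\frac1{1+gu}\Big)\le g\Big(\frac1{\sqrt{1+gu}}-\frac1{1+gu}\Big)\le\frac g4.
\]
Hence $\varphi(u)\le\ln G(\mu)+(\mu/4)\ln(1/u)$, and (\ref{layer}) is at most $C_we^{-wT/\mu}u^{w/4}$.

There are at most $(ed/(u\mu))^w$ sets of size $w$. The average number of stopping sets of this size is therefore at most $C_w^r(u/e)^w$. For $u\le e^{-2r}$, this is at most $(\sqrt u/e)^w$, and these terms sum to $O(N^{-1/2})$. The remaining terms sum to $e^{-\Omega(N)}$.
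\hfill\qed
\end{lemma}

By Corollary \ref{girth}, a sparse ensemble that is to profit from extension should have short cycles inside its blocks. The following ensemble has them by design.

\begin{definition}[Paired row ensemble]
A matrix of the ensemble ${\cal P}_{r,d,N}$ has $dN$ columns and $r$ layers. Each layer consists of $N$ blocks of two consecutive rows. In each layer, every column chooses one block and carries there one of the patterns $10$, $01$, $11$. Its other entries in that layer are zero. All choices are uniform and independent.
\hfill\qed
\end{definition}
For such a matrix $H$, the extension $H^{(2)}$ has $3rN$ rows, rank at most $2rN$, and column weight $2r$.

\begin{theorem}[Lower bounds]\label{lower}
Let $\epsilon>0$ and let $\rho$ be sufficiently small.

(a) There are $r,d$ with $r/d\le\rho$ such that the random lift of the complete bipartite protograph with $r$ check nodes and $d$ variable nodes satisfies $\Delta\ge(\kappa-\epsilon)\rho n/\Lambda$ w.h.p.

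(b) There are $r,d$ with $2r/d\le\rho$ such that a random $H\in{\cal P}_{r,d,N}$ satisfies $\Delta(H^{(2)})\ge0.468\,\rho n/\Lambda$ w.h.p.\\
(Proof) We verify (\ref{layer}) in the two cases.

In case (a), a layer consists of the copies of one check node. Take $G(y)=e^y-y$ and $\mu=1$, so that $T=\kappa$. Suppose that a set contains $x_vN$ copies of $v$, with $\sum_vx_v=u\le1$. Let $Y$ be a sum of independent Bernoulli($x_v$) variables. Jensen's inequality gives
\[
\Pr[Y=1]=\sum_vx_v\prod_{v'\ne v}(1-x_{v'})\ge u\prod_v(1-x_v)^{1-x_v/u}\ge u\prod_v(1-x_v)^{1-x_v}\ge ue^{-u}.
\]
Together with $E[u^{-Y/2}]\le e^{\sqrt u-u}$, this yields $E[u^{-Y/2}I[Y\ne1]]\le e^{-u}G(\sqrt u)$.

The table of the layer consists of $N$ independent rows of such variables, conditioned on the column sums $x_vN$. The condition has probability at least $\max\{e^{-w},(N+1)^{-d}\}$, and it makes the total weight equal to $w$. Markov's inequality, applied to the product of $u^{-Y/2}I[Y\ne1]$ over the rows, gives (\ref{layer}).

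In case (b), let $j_1,j_2,j_3$ count the columns of the set that carry the three patterns in a given block. The three extended rows have weights $j_1+j_2$, $j_1+j_3$ and $j_2+j_3$ on the set. One of these equals one exactly when the counts are a permutation of $(1,0,0)$, $(1,1,0)$ or $(1,0,j)$ with $j\ge2$. With $z=y/3$, the exponential generating function of the other cases is
\[
G(y)=e^{3z}-3z-3z^2-6z(e^z-1-z)=e^y-2ye^{y/3}+y+y^2/3.
\]
A set of $w$ columns is a stopping set of an extended layer with probability $w!N^{-w}$ times the coefficient of $y^w$ in $G(y)^N$. This is at most $w!\,G(y)^N/(yN)^w$. The choice $y=\mu\sqrt u$ gives (\ref{layer}) with $C_w=w!\,(e/w)^w$. Take $\mu=1.8$. Then $G(\mu)=2.3700\ldots\le1+\mu$ and $T/2=0.4685\ldots$.

Finally, let $L=1$ in case (a) and $L=2$ in case (b). For a small fixed $\eta>0$, choose $r=\lceil(1+\eta)\mu\Lambda/T\rceil$ and $d=\lceil Lr/\rho\rceil$. Since $\ln d=(1+o(1))\Lambda$, Lemma \ref{first} applies for small $\rho$. It gives, w.h.p.,
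\[
\frac\Delta n>\frac\mu d=\Big(\frac T{L(1+\eta)}+o(1)\Big)\frac\rho\Lambda,
\]
which proves both claims.
\hfill\qed
\end{theorem}

\section{Conclusion}
Among unpunctured protograph ensembles of design rate $1-\rho$, the best typical relative stopping distance is $(\kappa+o(1))\rho/\ln(1/\rho)$ as $\rho\to0$. Irregularity and spatial coupling cannot improve the coefficient. In this limit, the advantage of dense redundant matrices suggested in \cite{Wad} is therefore real, and it amounts to a factor of at least $\ln2/\kappa=1.511\ldots$. A smaller advantage is already available with sparse matrices and $L=2$.

We have not determined the best protograph at a fixed rate such as $1/2$, nor the best coefficient for a fixed extension degree $L\ge2$. Whether the bound $\kappa$ holds for every matrix with $\rho n$ rows is also left open.

\section*{Appendix}
Constants in this Appendix may depend on the protograph and on $x$. Put $\chi(y)=(y-x)/\sqrt{x(1-x)}$ for $y\in\{0,1\}$.

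We use the lattice local limit theorem \cite{BR} in the following form. Consider distributions on a fixed finite subset of ${\mathbb Z}^D$ whose differences generate ${\mathbb Z}^D$, with all point masses bounded below. A sum of $N$ independent samples takes any given value with probability equal to the Gaussian density of the same mean and covariance, up to a uniform error $o(N^{-D/2})$.

The theorem will be applied to a row $X$, and to a triple consisting of two rows $X,X'$ and their coordinatewise product. The lattice condition holds even when rows of weight one are excluded. Indeed, if all other coordinates are one, then $(X_i,X_i',X_iX_i')$ can take the values $(0,0,0)$, $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$.

\subsection*{Proof of Lemma \ref{second}}
{\em First moment.} For fixed $S$, the columns of all tables are independent and uniform among vectors of weight $s$. Thus $E[Z]=\binom Ns^{n_0}\prod_aE[F_a]$. The factor $E[F_a]$ is the probability that $N$ independent rows from $b_a$ have all column sums $s$, divided by the same probability for independent Bernoulli($x$) entries. In both cases $s$ is the mean column sum. Hence $E[F_a]$ tends to a positive limit.

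{\em Overlaps.} Let two sets $S,S'$ share $N(x^2+x(1-x)\theta_v)$ copies of $v$. Let $P(\theta_v)$ be the probability of this overlap for two independent uniform $s$-subsets. Then
\begin{equation}\label{sum}
\frac{E[Z^2]}{E[Z]^2}=\sum_\theta\prod_vP(\theta_v)\prod_aR_a(\theta),\qquad R_a(\theta)=\frac{E[F_a(S)F_a(S')]}{E[F_a]^2}.
\end{equation}
Call $\theta$ {\em central} if $\max_v|\theta_v|\le x/2$. By Stirling's formula, $P(\theta_v)\le N^{O(1)}e^{-NJ_x(\theta_v)}$, and for central $\theta$ the prefactor is $O(N^{-1/2})$.

{\em A bound on $R_a$.} Expand $f_a(|X|)$ in the orthonormal basis $\prod_{i\in U}\chi(X_i)$, $U\subseteq\partial a$. The coefficient $\hat f(U)$ depends only on $|U|$. It equals $1$, $0$ and $\beta_a$ for $|U|=0,1,2$, respectively. By Parseval's identity,
\begin{equation}\label{parseval}
\binom{d_a}2\beta_a^2\le\sum_{|U|\ge2}\hat f(U)^2=t_a\le1.
\end{equation}
In particular, $|\gamma_C|<1$.

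Let the pairs $(X_i,X_i')$, $i\in\partial a$, be independent, with Bernoulli($x$) marginals and correlation $\theta_{v(i)}$. Let $\bar\theta$ be the average of $|\theta_{v(i)}|$ over $\partial a$. Maclaurin's inequality gives
\[
\Pi_a\defeq E[f_a(|X|)f_a(|X'|)]=1+\sum_{|U|\ge2}\hat f(U)^2\prod_{i\in U}\theta_{v(i)}\le1+t_a\bar\theta^{\,2}.
\]
By convexity, $\ln\Pi_a\le d_a^{-1}\sum_{i\in\partial a}\ln(1+t_a\theta_{v(i)}^2)$. Summing over $a$ and using (\ref{cond}), we get
\begin{equation}\label{gap}
\sum_a\ln\Pi_a-\sum_vJ_x(\theta_v)\le-\eta\sum_vJ_x(\theta_v)\le-c_0\|\theta\|^2
\end{equation}
for some $c_0>0$.

Take $N$ independent such pairs of rows. Let ${\cal E}$ be the event that all column sums are $s$ and all column overlaps are those prescribed by $\theta$. Given ${\cal E}$, the two tables are distributed as the tables of $S$ and $S'$. Therefore
\[
E[F_a(S)F_a(S')]=\Pi_a^N\,\widetilde{\Pr}[{\cal E}]/\Pr[{\cal E}],
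\]
where $\widetilde{\Pr}$ reweights each pair of rows by $f_a(|X|)f_a(|X'|)/\Pi_a$. The event ${\cal E}$ fixes independent multinomial vectors at their means, so $\Pr[{\cal E}]\ge N^{-O(1)}$. For central $\theta$, the local limit theorem gives $\Pr[{\cal E}]=\Omega(N^{-3d_a/2})$ and $\widetilde{\Pr}[{\cal E}]=O(N^{-3d_a/2})$. Thus $R_a\le N^{O(1)}\Pi_a^N$ always, and $R_a=O(\Pi_a^N)$ for central $\theta$.

By (\ref{gap}), the non-central terms of (\ref{sum}) have an exponentially small sum. With $z=\sqrt N\theta$, each central term is $O(N^{-n_0/2}e^{-c_0\|z\|^2})$. We may therefore take the limit of (\ref{sum}) by dominated convergence.

{\em The limit.} Under $P$, the variable $z_v$ is asymptotically standard normal. Consider two independent tables with rows from $b_a$, conditioned on all column sums being $s$. The probability that their overlaps are given by $\theta$ equals $R_a(\theta)\prod_{i\in\partial a}P(\theta_{v(i)})$. For these overlaps,
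\[
z_{v(i)}=N^{-1/2}\sum_j\chi(X_{ji})\chi(X'_{ji}).
\]
For independent rows $X,X'$ from $b_a$, the vectors $(\chi(X_i))_i$, $(\chi(X_i'))_i$ and $(\chi(X_i)\chi(X'_i))_i$ are centered and mutually uncorrelated. The last one has covariance matrix $\Gamma_a$, with diagonal entries $1$ and off-diagonal entries $\beta_a^2$. With $z_a=(z_{v(i)})_{i\in\partial a}$, the local limit theorem gives, uniformly for bounded $z$,
\[
R_a(\theta)=(\det\Gamma_a)^{-1/2}\exp\big(-z_a^{\sf T}(\Gamma_a^{-1}-I)z_a/2\big)+o(1).
\]

Let $\Gamma$ be the block diagonal matrix, indexed by the edges of $B$, with blocks $\Gamma_a$. Let $Q$ be the incidence matrix of edges and variable nodes. The limit of (\ref{sum}) is a Gaussian integral, which is finite by the domination above. Its inverse square is
\[
\det\Gamma\,\det\big(I+Q^{\sf T}(\Gamma^{-1}-I)Q\big)=\det\big(\Gamma-(\Gamma-I)QQ^{\sf T}\big)=\det(I-W),
\]
where $W=(QQ^{\sf T}-I)(\Gamma-I)$. This is a weighted form of the Ihara--Bass identity; compare \cite{WF}.

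The matrix $W$ is non-negative. By (\ref{parseval}), the sum of its row indexed by an edge at $v$ is at most
\[
\sum_{i\in\partial v}(d_{a(i)}-1)\beta_{a(i)}^2\le\sum_{i\in\partial v}\frac{2t_{a(i)}}{d_{a(i)}}\le1-\eta.
\]
The last inequality is (\ref{cond}) in the limit $\theta\to0$. The trace of $W^\ell$ is the sum of $\gamma_C^2$ over the closed walks of length $2\ell$, where $C$ is the class of the walk. Consequently
\[
\det(I-W)^{-1/2}=\exp\Big(\sum_{\ell\ge1}\frac{{\rm tr}\,W^\ell}{2\ell}\Big)=\exp\Big(\sum_C\nu_C\gamma_C^2\Big).
\]
\hfill\qed

\subsection*{Proof of Lemma \ref{cycles}}
Fix a closed walk through $v_1,a_1,\ldots,v_\ell,a_\ell$ in a class $C$. There are $(1+o(1))N^{2\ell}$ choices of distinct copies of these nodes. The required edges are present with probability $(1+o(1))N^{-2\ell}$. A cycle has $2\ell$ choices of starting point and direction, so $E[X_C]\to\nu_C$.

The reweighted lift can be generated in three steps. First choose $S$ uniformly. Then choose the tables independently, with rows from $b_a$ conditioned on all column sums being $s$. Finally choose each $\pi_i$ uniformly among the permutations that map the copies of $v(i)$ in $S$ onto the support of column $i$. The conditioning has probability $N^{-O(1)}$, so w.h.p.\ the empirical distribution of the rows of $X^a$ is $b_a+o(1)$.

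Condition on $S$ and on such tables. Let $y_j\in\{0,1\}$ indicate whether the chosen copy of $v_j$ lies in $S$, with $y_{\ell+1}=y_1$. Write $p(1)=x$ and $p(0)=1-x$. Up to factors $1+o(1)$, there are $Np(y_j)$ choices for the copy of $v_j$, and
\[
Np(y_j)p(y_{j+1})\big(1+\beta_{a_j}\chi(y_j)\chi(y_{j+1})\big)
\]
compatible choices for the copy of $a_j$. Each of the two edges at $v_j$ contributes a probability $1/(Np(y_j))$. The average number of cycles that lift the walk therefore tends to
\[
\sum_{y_1,\ldots,y_\ell}\ \prod_{j=1}^\ell p(y_j)\big(1+\beta_{a_j}\chi(y_j)\chi(y_{j+1})\big)=1+\gamma_C.
\]

In both distributions, these counts multiply for any fixed number of vertex-disjoint cycles. Any $j$ prescribed edges are present with probability $O(N^{-j})$, whatever the tables are. Hence the exceptional tables contribute $o(1)$ to each factorial moment. A union of distinct cycles that are not vertex-disjoint has more edges than nodes, so such unions contribute $O(1/N)$. The joint factorial moments thus have the stated limits.
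\hfill\qed

\end{document}
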